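\documentclass[final,a4paper,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}

\title{Two-parameter eigenvalue problems in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that all $nm$ eigenvalues of a dense two-parameter eigenvalue problem, with matrices of orders $n\ge m$ and norm at most one, can be computed with $n^\omega\log^{O(1)}(n/\delta)$ bit operations. Here $\omega>2$ is any exponent attainable for matrix multiplication. The algorithm is randomized and returns, to within $\delta$, the eigenvalues of a problem whose six matrices are within $\delta$ of the given ones. No definiteness, regularity or separation is assumed. For $m=n$ the operator determinant method costs $n^{2\omega}$.
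The basis is a cutting theorem. Consider a two-parameter pencil of size $n\times(n+1)$ on a bounded box, at the points where it has full row rank with margin $\eta$. Its unit null vectors lie within $\eta$ of one of $r^2$ subspaces of dimension $n/r$, for any $r\le n$ and up to factors polynomial in $\log(n/\eta)$. This trade-off is optimal up to such factors, and branch points play no role in it. It also shows that, after preprocessing in matrix multiplication time, $c^HA(\lambda,\mu)^{-1}b$ can be evaluated to accuracy $\delta$, with high probability, in polylogarithmic time at any given point of the box where $\|A(\lambda,\mu)^{-1}\|\le1/\delta$. The results are asymptotic, and no implementation is presented.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the cost of the \emph{two-parameter eigenvalue problem}: Find all $(\lambda,\mu)\in\CC^2$ for which there are nonzero $x\in\CC^n$ and $y\in\CC^m$ with
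\begin{subequations}\label{eq:2ep}
\begin{eqnarray}
0&=&A(\lambda,\mu)x:=(A_1+\lambda A_2+\mu A_3)x,\\
0&=&B(\lambda,\mu)y:=(B_1+\lambda B_2+\mu B_3)y.
\end{eqnarray}
\end{subequations}
The matrices are square, complex and dense, and $m\le n$. A generic problem has $nm$ eigenvalues.

Ringh and Jarlebring \cite{RJ} solve the second equation for $\mu=g_i(\lambda)$ and obtain $m$ nonlinear eigenvalue problems of order $n$. This suggests that \eqref{eq:2ep} might be solvable with linear algebra of order $n$ rather than $nm$. The obstacle is that the $g_i$ have branch points, which confine local methods to small disks \cite[Corollary~2.5]{RJ}. They ask for a way around these singularities, and their methods are aimed at $m\ll n$. They also observe that a projected nonlinear problem can be lifted back to a smaller linear two-parameter problem \cite[Corollary~3.3]{RJ}.

Our approach is to apply this step of projecting and lifting back recursively. The difficulty is to find a few small subspaces which together capture every eigenvector. We do not follow the branches $g_i$. Instead we cover the $(\lambda,\mu)$-space by curved cells adapted to the matrices, and bound the dimension needed in a cell by counting polynomials. Up to logarithms, a problem of order $n$ is replaced by $r^2$ problems of order $n/r$. Since $r^2(n/r)^\omega\ll n^\omega$ for $\omega>2$, the first level of the recursion dominates the cost.

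The contributions are the following, for matrices of norm at most one.
\begin{itemize}
\item We prove the cutting theorem behind this reduction (Theorem~\ref{thm:cut}), and show that it is sharp up to logarithms (Proposition~\ref{prop:sharp}).
\item All eigenvalues of a $\delta$-perturbation of \eqref{eq:2ep} are computed to accuracy $\delta$, with probability $1-\delta$, using $n^\omega\poly(\log(n/\delta))$ bit operations (Corollary~\ref{cor:main}). All eigenvectors cost $n^{3+\varepsilon}\poly(\log(n/\delta))$, which for $m=n$ is nearly the size of the output.
\item After preprocessing of the same cost as for the eigenvalues, a linear functional of the solution of $A(\lambda,\mu)x=b$ is obtained in polylogarithmic time. This holds with probability $1-\delta$ at each point of the unit box where $\|A(\lambda,\mu)^{-1}\|\le1/\delta$ (Theorem~\ref{thm:solve}).
\end{itemize}
The proofs are the same for any fixed number $k\ge2$ of parameters, so we give them in that generality. The cost $n^\omega$ then becomes $n^\omega+n^{k+\varepsilon}$.

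We now review earlier work. The standard method for all eigenvalues solves a generalized eigenvalue problem of order $nm$ formed from operator determinants \cite{Atkinson,HKP,HeKP}. It needs $O(n^3m^3)$ operations, or about $(nm)^\omega$ with fast eigensolvers \cite{BGKS,DDS}. Homotopy methods \cite{RDYL}, and Newton methods for definite problems \cite{Eisenmann}, solve at least one problem of order $n$ for each eigenvalue. Subspace methods \cite{HKP} and the recent contour method \cite{GT} target a part of the spectrum. For $m=n$ we know of no published method with a proven backward error bound and a bit cost below $n^4$. Our bound has the form proved in \cite{BGKS} for the ordinary eigenvalue problem, which is contained in the case $m=1$.

Families of local subspaces are used in model reduction, where they are known as libraries \cite{EPR,Bonito}. The estimates there rely on coercivity or analyticity throughout the parameter domain, whereas our pencils may be singular along a curve of degree $n$. The pattern of $r^k$ cells, each of complexity $n/r$, is that of hyperplane cuttings \cite{CF} and polynomial partitioning \cite{GK}. Our construction of the cells is modeled on Forster's rescaling \cite{Forster} and on iterative reweighting \cite{BG}. Block Macaulay matrices, which appear in Section~\ref{sec:compute}, are used for multiparameter problems in \cite{VDM}.

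The following notation is used throughout. A \emph{pencil} is $F(z)=F_0+z_1F_1+\dots+z_kF_k$, and it is \emph{normalized} if all $\|F_a\|\le1$. We put
\[
\Omega=\{z\in\CC^k:|\operatorname{Re}z_a|\le1,\ |\operatorname{Im}z_a|\le1\text{ for all }a\}.
\]
Singular values are listed in \emph{increasing} order. Thus $\sigma_1(X)\le\sigma_2(X)\le\cdots$ are the square roots of the eigenvalues of $X^HX$, and $\sigma_j(X)=\infty$ if $j$ exceeds the number of columns. Always $n\ge2$. The constants $C,c>0$ and the polynomials $\poly$ depend only on $k$, $\omega$ and quantities declared to be fixed.

Costs are bit operations on a random access machine, and inputs are read through their binary expansions. We fix $\omega\in(2,3]$ such that matrices of order $N$ with $b$-bit entries can be multiplied with $N^\omega\poly(b,\log N)$ operations. Two known algorithms are used as tools.
\begin{itemize}
\item[(T1)] Let $H$ be Hermitian of order $N$, with $\|H\|\le2^b$ and $b\ge\log N$. With $N^\omega\poly(b)$ operations one can compute $U$ and a real diagonal $\Theta$ such that $\|U^HU-I\|\le2^{-b}$ and $\|H-U\Theta U^H\|\le2^{-b}$; see \cite[Theorem~4.2]{Shah} and \cite{DDH}. The output can be checked, so by repetition the failure probability is at most $2^{-b}$ and failures are detected. In particular, a positive definite matrix with spectrum in $[2^{-b},2^b]$ can be inverted to accuracy $2^{-b}$ at this cost.
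\item[(T2)] Given integer polynomials in a fixed number of real variables, one can compute a point in each connected component of each nonempty set defined by prescribing their signs, together with these signs. The cost is polynomial in the number, degree and bit length of the polynomials, and in the number of digits requested \cite[Chapter~13]{BPR}.
\end{itemize}

\section{Cutting a pencil}\label{sec:cut}
\subsection{Existence of local subspaces}
We first consider pencils with more columns than rows. Square pencils are reduced to this case in Section~\ref{sec:alg}.

\begin{theorem}[Cutting]\label{thm:cut}
Let $W$ be a normalized $p\times n$ pencil with $s=n-p\ge1$. Let $r\ge2$ be an integer, $0<\eta\le1/2$, and $L=\log(rn/\eta)$. There are subspaces $V_1,\dots,V_J\subset\CC^n$ and a map $j:\Omega\to\{1,\dots,J\}$ such that
\begin{equation}\label{eq:sizes}
J\le C(r\log r)^kL,\qquad \dim V_j\le C\Big(sL^k+\frac nrL^{k-1}\Big),
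\end{equation}
and
\begin{equation}\label{eq:approx}
\dist(x,V_{j(z)})\le\eta\|x\|\quad\text{whenever }z\in\Omega,\ \ \sigma_{s+1}(W(z))\ge\eta,\ \ W(z)x=0.
\end{equation}
If $W$ has $b$-bit entries, a randomized algorithm computes bases $Q_j$ of such subspaces, with $\|Q_j^HQ_j-I\|\le\eta$, using $n^\omega\poly(r,L,b)$ operations. Afterwards $j(z)$ can be evaluated with $\poly(r,L)$ operations. The output always satisfies \eqref{eq:sizes}, and it satisfies \eqref{eq:approx} with probability at least $1-\eta$.
\end{theorem}

The proof occupies the rest of this section. We assume that $\sigma_{s+1}(W(z))\ge\eta$ for some $z\in\Omega$, since \eqref{eq:approx} is otherwise void.

\subsection{Cells and their subspaces}
Let $\PP_R$ be the space of polynomials in $z$ of total degree at most $R$. Put $D=\dim\PP_r\ge r^k/k!$, and let $v(z)\in\CC^D$ be the vector of monomials in $\PP_r$. In this subsection $M\in\CC^{D\times D}$ is an arbitrary nonsingular matrix. For unit vectors $u,w\in\CC^D$ we define
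\[
\vartheta(u,w)=(1-|w^Hu|^2)^{1/2},\qquad f_w(z)=w^HMv(z),\qquad \varphi(z)=\frac{Mv(z)}{\|Mv(z)\|}.
\]
The function $\vartheta$ is the sine of the angle between two lines and satisfies the triangle inequality. The \emph{cell} with center $w$ is
\[
Z(w)=\{z\in\CC^k:\vartheta(\varphi(z),w)\le1/10\}.
\]
The number of cells needed does not depend on $M$.

\begin{lemma}[Few cells]\label{lem:net}
The set $2\Omega$ is covered by at most $C(r\log r)^k$ cells. If $M$ is rational, their centers can be computed in time polynomial in $r$ and the bit length of $M$. Each center is a multiple of a Gaussian integer vector with entries of $O(\log D)$ bits.
\end{lemma}
\begin{proof}
As long as some $z\in2\Omega$ is not covered, choose one and add a center $w$ with $\vartheta(\varphi(z),w)\le1/20$. Such a $w$ is obtained by rounding $\varphi(z)$. Membership in a cell is a polynomial inequality in $\operatorname{Re}z$ and $\operatorname{Im}z$, so $z$ can be found by (T2).

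The chosen points $z^1,\dots,z^J$ satisfy $\vartheta(\varphi(z^i),\varphi(z^j))>1/20$ for $i\ne j$. Suppose $J\ge2$ and let $\ell=\lceil800\log J\rceil$. The matrix with entries $(\varphi(z^i)^H\varphi(z^j))^\ell$ has unit diagonal, and its other entries have modulus at most $(399/400)^{\ell/2}\le1/J$. Hence it is nonsingular. After a scaling of the columns, each row lists the values of a polynomial in $\PP_{r\ell}$ at the points $z^j$. Therefore $J\le(r\ell+1)^k$, which implies the bound.
\end{proof}

Every monomial in $\PP_{rj}$ is a product of $j$ monomials in $\PP_r$. We can therefore define a Hilbert norm on $\PP_{rj}$ by
\[
\|f\|_j=\min\{\|a\|:f(z)=a^H(Mv(z))^{\otimes j}\text{ for all }z\}.
\]
It has the properties
\begin{equation}\label{eq:norms}
|f(z)|\le\|f\|_j\|Mv(z)\|^j,\quad \|fg\|_{i+j}\le\|f\|_i\|g\|_j,\quad \|f_uf_w\|_2^2\le1-\tfrac12\vartheta(u,w)^2.
\end{equation}
The first two are immediate, and the third follows by taking $a=(u\otimes w+w\otimes u)/2$. For a row vector of polynomials, $\|\cdot\|_j$ denotes the Euclidean norm of the norms of its entries.

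Let $t=O(L)$ be the least integer with $2D\cdot0.97^t\le\eta/2$, and put
\[
\tau=D\cdot0.96^t,\qquad d=\Big\lceil10\,k!\,\Big(s(2t)^k+\frac nr(2t)^{k-1}\Big)\Big\rceil.
\]
The number $d$ will be the dimension of the subspaces. We assume $d<n$, since otherwise $V_1=\CC^n$ proves the theorem. Consider the spaces
\[
\II_j=\{YW:Y\in\PP_{rj-1}^{1\times p}\}\subset\PP_{rj}^{1\times n}.
\]
The map $Y\mapsto YW$ is injective, because $W$ has full row rank on an open set. Hence
\begin{equation}\label{eq:codim}
\operatorname{codim}\II_t=s\binom{rt+k}{k}+p\binom{rt+k-1}{k-1}\le s(2rt)^k+n(2rt)^{k-1}\le\frac{dD}{10}.
\end{equation}
The term with $n$ has only the power $r^{k-1}$, while there are about $r^k$ cells. The next lemma lets separated cells share this codimension, which is the source of the factor $1/r$.

For a center $w$ and a row vector $c\in\CC^{1\times n}$, let
\[
q_w(c)=\min_{E\in\II_{2t}}\|f_w^{2t}c-E\|_{2t}.
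\]
Then $q_w(c)^2=cK_wc^H$ for a Hermitian matrix $0\preceq K_w\preceq I$.

\begin{lemma}[Few cells of high rank]\label{lem:heavy}
Let $w_1,\dots,w_J$ be unit vectors with $\vartheta(w_i,w_j)\ge2/5$ for $i\ne j$. If every $K_{w_i}$ has at least $d$ eigenvalues that are at least $\tau^2$, then $J\le D/10$.
\end{lemma}
\begin{proof}
Otherwise we may discard vectors so that $D/10<J\le D$. Choose $d$-dimensional spaces $U_i$ of row vectors on which $q_{w_i}(c)\ge\tau\|c\|$. By \eqref{eq:codim} we have $Jd>\operatorname{codim}\II_t$. So there are $c_i\in U_i$, not all zero, with
\[
\sum_if_{w_i}^tc_i\in\II_t.
\]
Number them so that $c_1$ has the largest norm. Multiplication by $f_{w_1}^t$ gives
\[
f_{w_1}^{2t}c_1+\sum_{i>1}(f_{w_1}f_{w_i})^tc_i\in\II_{2t}.
\]
By \eqref{eq:norms}, $\|(f_{w_1}f_{w_i})^t\|_{2t}\le0.92^{t/2}\le0.96^t$. Consequently
\[
\tau\|c_1\|\le q_{w_1}(c_1)\le(J-1)\,0.96^t\|c_1\|<\tau\|c_1\|,
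\]
which is a contradiction.
\end{proof}

For each center we take an approximate diagonalization $U\Theta U^H$ of $K_w$ as in (T1), with both errors at most $\min(\tau^2/100,\eta)$. We call $w$ \emph{light} if the $d$th largest entry of $\Theta$ is at most $2\tau^2$, and \emph{heavy} otherwise. For a heavy center, $K_w$ has $d$ eigenvalues that are at least $\tau^2$. For a light center, let $Q_w$ consist of the columns of $U$ belonging to the $d$ largest entries of $\Theta$. Then $cQ_w=0$ implies $q_w(c)\le2\tau\|c\|$.

\begin{lemma}[Accuracy in a light cell]\label{lem:light}
If $w$ is light, $z\in Z(w)$ and $W(z)x=0$, then $\dist(x,\ran Q_w)\le\eta\|x\|/2$.
\end{lemma}
\begin{proof}
Every $E\in\II_{2t}$ satisfies $E(z)x=0$. By \eqref{eq:norms},
\[
|f_w(z)|^{2t}|cx|\le q_w(c)\|Mv(z)\|^{2t}\|x\|.
\]
On the cell we have $|f_w(z)|^2\ge0.99\|Mv(z)\|^2$. Maximizing over unit rows $c$ with $cQ_w=0$ bounds the distance by $2\tau\,0.99^{-t}\|x\|\le2D\cdot0.97^t\|x\|$.
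\end{proof}

\subsection{Rescaling}
It remains to deal with the heavy cells. By Lemma~\ref{lem:heavy} their centers are close to a subspace of small dimension. Contracting that subspace changes $M$, and with it the cells. Repetition of this step gives Algorithm~\ref{alg:cut}, where $S=O(rL)$ and $S'=O(L)$ are specified below.

\begin{algorithm}
\caption{Cutting of a pencil\label{alg:cut}}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Pencil $W$, parameters $r$ and $\eta$}
\Output{Cells $Z(w)$ with bases $Q_w$}
\BlankLine
\nl Set $M_0=I$\\
\nl \For{$i=0,\dots,S-1$}{
\nl Cover $2\Omega$ by cells for $M=M_i$, using Lemma~\ref{lem:net}\\
\nl Label each center as light or heavy\\
\nl Choose a maximal set of heavy centers with pairwise $\vartheta\ge2/5$, and let $P_i$ be the orthogonal projector onto their span\\
\nl Set $M_{i+1}=(I-\frac12P_i)M_i$\\
}
\nl Draw $S'$ of the $S$ rounds, uniformly and independently, and return their light cells and bases
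\end{algorithm}

We need the fact that a polynomial cannot be very small on a whole grid. If $\psi\in\PP_R$ and $G=z^0+h\{0,\dots,R\}^k\subset2\Omega$, then
\begin{equation}\label{eq:interp}
\text{the sum of the moduli of the coefficients of $\psi$ is at most }(8/h)^{kR}\max_G|\psi|.
\end{equation}
Indeed, in one variable the nodes have modulus at most $3$, so the $j$th Lagrange polynomial has coefficient sum at most $(4/h)^R/(j!(R-j)!)$. Summing over $j$ and taking tensor products gives \eqref{eq:interp}.

Let $h$ be the largest power of two not exceeding $\eta^2/(8kr)$. For $z\in\Omega$, let $[z]$ be obtained by truncating its real and imaginary parts to multiples of $h$. Put $G(z)=[z]+h\{0,\dots,r\}^k\subset2\Omega$.

\begin{lemma}[Most rounds succeed]\label{lem:rounds}
Suppose $0.9^SD\,3^r(8/h)^{kr}<1$. For every $z\in\Omega$, some point of $G(z)$ lies in a light cell in more than half of the $S$ rounds.
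\end{lemma}
\begin{proof}
Suppose $z'\in2\Omega$ lies in no light cell in round $i$. Then it lies in a heavy cell, so $\varphi(z')$ is within $1/10+2/5$ of one of the chosen centers. Thus $\|(I-P_i)\varphi(z')\|\le1/2$, and
\[
\frac{\|M_{i+1}v(z')\|^2}{\|M_iv(z')\|^2}=\frac14+\frac34\|(I-P_i)\varphi(z')\|^2\le\frac7{16}.
\]
In the other rounds this ratio is at most one. If $z'$ misses the light cells in at least half of the rounds, we obtain
\begin{equation}\label{eq:small}
\|M_Sv(z')\|\le(7/16)^{S/4}\sqrt D\,3^r.
\end{equation}

On the other hand, $\operatorname{rank}P_i\le D/10$ by Lemma~\ref{lem:heavy}. Hence $\|M_S\|\ge|\det M_S|^{1/D}\ge2^{-S/10}$, and some row of $M_S$ has norm at least $2^{-S/10}/\sqrt D$. This row is the coefficient vector of a polynomial in $\PP_r$. If \eqref{eq:small} held on all of $G(z)$, then \eqref{eq:interp} would give
\[
2^{-S/10}\le(7/16)^{S/4}D\,3^r(8/h)^{kr}.
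\]
Since $2^{1/10}(7/16)^{1/4}<0.9$, this contradicts the choice of $S$.
\end{proof}

We take for $S$ the least power of two allowed by the lemma, so $S=O(rL)$. There are at most $(3/h)^{2k}$ different sets $G(z)$. Choose $S'=O(L)$ with $(3/h)^{2k}2^{-S'}\le\eta/2$. With probability at least $1-\eta/2$, every $G(z)$ then meets one of the returned cells. We let $j(z)$ be the first such cell. The bounds \eqref{eq:sizes} follow from Lemma~\ref{lem:net} and the definition of $d$.

To prove \eqref{eq:approx}, let $z$ and $x$ be as stated there, and let $z'\in G(z)$ lie in the cell $j(z)$. We have $\|W(z')-W(z)\|\le2krh\le\eta^2/4$, so $\sigma_{s+1}(W(z'))\ge\eta/2$. The orthogonal projection of $x$ onto $\ker W(z')$ is therefore within $\eta\|x\|/2$ of $x$. Lemma~\ref{lem:light}, applied to this projection, gives \eqref{eq:approx}.

\subsection{Computation of the subspaces}\label{sec:compute}
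The projectors $P_i$ are rational with entries of $\poly(r)$ bits. The matrices $M_i$, the cells and the map $j$ can thus be handled exactly with $\poly(r,L)$ operations. Only the $\poly(r,L)$ matrices $K_w$ involve the dimension $n$.

Put $R=2rt$ and let $v_R(z)$ be the vector of monomials in $\PP_R$. Write $(Mv(z))^{\otimes2t}=Tv_R(z)$ and $\Gamma=T^HT$. A polynomial with coefficient row $a$ has squared norm $a\Gamma^{-1}a^H$. We never form $T$, because $\Gamma$ is the coefficient matrix of $(v(z')^HM^HMv(z))^{2t}$ as a polynomial in $\overline{z'}$ and $z$. For $M=I$, the matrix $\Gamma$ is diagonal with entries between $1$ and $D^{2t}$. The singular values of each $M_i$ lie in $[2^{-S},1]$, so in all rounds
\[
2^{-4St}I\preceq\Gamma\preceq D^{2t}I.
\]

Let $\mathbf W$ and $\Phi$ be the matrices, acting on coefficient rows, of $Y\mapsto YW$ on $\PP_{R-1}^{1\times p}$ and of $c\mapsto f_w^{2t}c$. With $\mathbf G=\Gamma^{-1}\otimes I_n$, the normal equations give
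\[
K_w=\Phi\mathbf G\Phi^H-\Phi\mathbf G\mathbf W^H(\mathbf W\mathbf G\mathbf W^H)^{-1}\mathbf W\mathbf G\Phi^H.
\]
All these matrices have order $n\poly(r,L)$. To bound the inverse, take $z\in\Omega$ with $\sigma_{s+1}(W(z))\ge\eta$. On the grid $z+\frac{\eta}{2kR}\{0,\dots,R\}^k$ we have $\|Y(z')\|\le2\|Y(z')W(z')\|/\eta$. By \eqref{eq:interp}, it follows that $\mathbf W\mathbf W^H\succeq2^{-\poly(r,L)}I$.

Hence (T1) computes and diagonalizes all the $K_w$ to the required accuracy with $n^\omega\poly(r,L,b)$ operations, and with total failure probability at most $\eta/2$. If a call fails, the time bound is exceeded, or some $G(z)$ meets no returned cell, we use a fixed $d$-dimensional coordinate subspace instead. This makes \eqref{eq:sizes} and the cost bound unconditional, and completes the proof of Theorem~\ref{thm:cut}.

\section{Algorithms}\label{sec:alg}
From now on $\varepsilon\in(0,1]$ is fixed, and
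\[
\mathcal T(n)=n^\omega+n^{k+\varepsilon}.
\]
For $k=2$ and $\varepsilon=\omega-2$ we have $\mathcal T(n)=2n^\omega$.

\subsection{Recursive projection}
The restriction of a pencil to a subspace is again a pencil, and its rows can be compressed without changing the residuals. Theorem~\ref{thm:cut} can therefore be applied repeatedly.

\begin{theorem}[Recursive projection]\label{thm:tree}
Fix $s\ge1$. Let $F$ be a normalized pencil with at most $n$ rows and columns, and let $\mathcal H$ be a list, of fixed length, of square matrices of norm at most one that act on its domain. Let $0<\eta\le\gamma\le1/2$, and put $L=\log(n/\eta)$ and $\Lambda=(n/\gamma)^{C\log n}$. With $\mathcal T(n)\poly(L)$ operations, a randomized algorithm constructs $n^{k+\varepsilon}\poly(L)$ matrices $Q_\nu$ in factored form, and a map $z\mapsto\nu(z)$, with these properties.
\begin{itemize}
\item[(a)] Each $Q_\nu$ has at most $\poly(L)$ columns, and $\|Q_\nu^HQ_\nu-I\|\le\eta$.
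\item[(b)] The matrices $Q_\nu^HF_a^HF_bQ_\nu$ and $Q_\nu^HHQ_\nu$, $H\in\mathcal H$, are stored to accuracy $\eta$. The index $\nu(z)$ can be evaluated with $\poly(L)$ operations.
\item[(c)] For each $z\in\Omega$ with $\sigma_{s+1}(F(z))\ge\gamma$, with probability at least $1-\gamma$,
\[
\dist(x,\ran Q_{\nu(z)})\le\Lambda\big(\eta\|x\|+\|F(z)x\|\big)\quad\text{for all }x.
\]
\end{itemize}
All the $Q_\nu$ can be formed explicitly with $n^{k+1+\varepsilon}\poly(L)$ further operations.
\end{theorem}
\begin{proof}
We use the working accuracy $u=(\eta/n)^C$ and put $r=\lceil(CL^{k^2+k})^{1/\varepsilon}\rceil$, with large constants. We build a tree in which each node has a matrix $Q$, with $n_Q$ columns, and stores the compressions in (b). The root has $Q=I$. A node is a leaf if $n_Q\le rL$.

At any other node, apply (T1) to the block matrix $[Q^HF_a^HF_bQ]_{a,b}$. This gives a square matrix $[R_0,\dots,R_k]$ whose Gram matrix approximates it. The corresponding pencil $R$ satisfies
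\begin{equation}\label{eq:lift}
\big|\,\|R(z)y\|-\|F(z)Qy\|\,\big|\le u^{1/3}\|y\|,\qquad z\in\Omega.
\end{equation}
Let $K$ be the least power of two exceeding $4n^2/\gamma$. Draw an $(n_Q-s)\times(k+1)n_Q$ matrix $G$ with independent entries, uniform on $\{1/K,2/K,\dots,1\}$. Put $W=GR/\kappa$, where $\kappa\le Cn$ is a power of two with $\kappa\ge2\|G\|$, so that $W$ is normalized. Apply Theorem~\ref{thm:cut} to $W$ with accuracy $u$. The children are the matrices $QQ_j$, and their compressions are computed from those of $Q$. The index $\nu(z)$ is found by following the maps $j(z)$ from the root. At depth $i$, the errors in the compressions and in $Q^HQ=I$ are $O((i+1)u)$. This justifies \eqref{eq:lift}, (a) and (b), since the depth is at most $\log_2n$, as we show next.

\emph{Cost.} At an internal node, $r\le n$ and $n_Q>rL$. By \eqref{eq:sizes}, the node has at most $Cr^kL^{k+1}$ children. Each has at most $n_Q/\beta$ columns, where $\beta=r/(CL^{k-1})$. Our choice of $r$ makes $\beta\ge2$ and bounds the number of children by $\beta^{k+\varepsilon}$. So depth $i$ contains at most $\beta^{i(k+\varepsilon)}$ nodes, each with at most $n/\beta^i$ columns, and it is empty unless $\beta^i\le n$. The work at this depth is at most
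\[
\beta^{i(k+\varepsilon)}(n/\beta^i)^\omega\poly(L)\le\mathcal T(n)\poly(L).
\]
Given $Q$ explicitly, forming its children costs $n\,n_Q^{\omega-1}\poly(L)\le n(n/\beta^i)^2\poly(L)$. As $k\ge2$, summation gives the last assertion of the theorem.

\emph{The gap is preserved.} Fix $z$ as in (c), and consider an internal node on its path. The matrix $G$ of this node is independent of the choices that led to it. By the minimax principle and \eqref{eq:lift}, $\sigma_{s+1}(R(z))\ge\gamma/2$. Let $Y$ hold the $n_Q-s$ dominant right singular vectors of $R(z)$, and consider the square matrix $X=GR(z)Y$.

Condition on all rows of $G$ except the $i$th, and choose a unit vector $y$ annihilated by the other rows of $X$. Some entry of $R(z)Yy$ has modulus at least $c\gamma/\sqrt n$. Given the remaining entries of the $i$th row of $G$, all but at most one of the $K$ values of the corresponding entry give $|(Xy)_i|\ge c\gamma/(2K\sqrt n)$. With probability at least $1-n/K$, every row of $X$ thus has at least this distance from the span of the others. Then $\|X^{-1}\|\le CKn/\gamma$, and
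\[
\sigma_{s+1}(W(z))\ge\gamma':=c\gamma^2/n^4\ge u.
\]
With probability at least $1-\gamma$, this bound holds and all subroutines succeed along the whole path.

\emph{Accuracy.} Let $e_i$ be the distance from $x$ to $\ran Q$ at depth $i$, attained at $Qy$. Then $e_0=0$ and $\|y\|\le2\|x\|$. By \eqref{eq:lift},
\[
\|W(z)y\|\le\|F(z)x\|+Ce_i+2u^{1/3}\|x\|.
\]
The vector $y$ is within $\|W(z)y\|/\gamma'$ of its projection onto $\ker W(z)$, to which \eqref{eq:approx} applies. Hence
\[
e_{i+1}\le(C/\gamma')\big(e_i+\eta\|x\|+\|F(z)x\|\big).
\]
At most $\log_2n$ applications of this inequality give (c).
\end{proof}

The factor $\Lambda$ is harmless, since $\log\Lambda=O(\log^2(n/\gamma))$. It is absorbed by carrying polylogarithmically many more digits.

\subsection{Parameterized linear systems}
With one parameter, a Schur decomposition makes repeated solves cheap. Three matrices cannot in general be triangularized simultaneously, but Theorem~\ref{thm:tree} provides a substitute.

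\begin{theorem}[Evaluation in polylogarithmic time]\label{thm:solve}
Let $A$ be a normalized $n\times n$ pencil, let $b,c\in\CC^n$ have norm at most one, and let $0<\delta\le1/2$. A randomized preprocessing with $\mathcal T(n)\poly(\log(n/\delta))$ operations has the following outcome. For each $z\in\Omega$ with $\|A(z)^{-1}\|\le1/\delta$, the number $c^HA(z)^{-1}b$ is computed to within $\delta$, with probability at least $1-\delta$, using $\poly(\log(n/\delta))$ operations.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:tree} to $F(z)=\frac12[A(z),-b]$, with $s=1$ and $\gamma=\delta/2$. Take $\mathcal H=\{ee^H,e\tilde c^H\}$, where $e$ is the last coordinate vector and $\tilde c$ is $c$ with a zero appended. Given $z$, let $Q=Q_{\nu(z)}$. From the stored data, compute an approximate unit eigenvector $y$ for the smallest eigenvalue of $Q^HF(z)^HF(z)Q$. Since $F(z)$ has a null vector, (b) and (c) show that $x=Qy$ has $\|F(z)x\|\le C\Lambda\sqrt\eta$.

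Write $x=(x',\xi)$ with $\xi=e^Hx$. Then $\|x'-\xi A(z)^{-1}b\|\le C\Lambda\sqrt\eta/\delta$. For small $\eta$ this forces $|\xi|\ge\delta/C$. Hence
\[
\frac{x^He\tilde c^Hx}{x^Hee^Hx}=\frac{c^Hx'}{\xi}
\]
is within $C\Lambda\sqrt\eta/\delta^2$ of the required number. The left-hand side is evaluated from the stored compressions. It suffices to take $\eta=(\delta/\Lambda)^C$.
\end{proof}

\subsection{Location of rank drops}
The leaves carry the true residuals, so solving the small problems there creates no spurious solutions. Fix positive integers $\ell$ and $s_1,\dots,s_\ell$. For normalized pencils $F^{(1)},\dots,F^{(\ell)}$ with at most $n$ rows and columns, define
\[
\Sigma_\delta=\{z\in\Omega:\sigma_{s_i}(F^{(i)}(z))\le\delta\text{ for all }i\}.
\]
We call $z\in\Sigma_0$ a \emph{$\delta$-regular solution} if $\sigma_{s_i+1}(F^{(i)}(z))\ge\delta$ for all $i$.

\begin{theorem}[Location]\label{thm:locate}
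Let $0<\delta\le1/2$. With $\mathcal T(n)\poly(\log(n/\delta))$ operations, a randomized algorithm lists points of $\Sigma_\delta$, each to accuracy $\delta$. For each $\delta$-regular solution $z$, with probability at least $1-\delta$, one of these points lies in the connected component of $\Sigma_\delta$ that contains $z$.

With $n^{k+1+\varepsilon}\poly(\log(n/\delta))$ further operations one obtains, for each computed point $\tilde z$ and each $i$, a vector $x_i$ with $\|x_i\|\ge1/4$ and $\|F^{(i)}(\tilde z)x_i\|\le\delta$.
\end{theorem}
\begin{proof}
Let $F$ be the direct sum of the $F^{(i)}$, and let $\Pi_i$ be the coordinate projector onto the $i$th block of columns. Apply Theorem~\ref{thm:tree} with $s=\sum_is_i$, $\gamma=\delta$, $\eta=(\delta/\Lambda)^C$ and $\mathcal H=\{I-\Pi_1,\dots,I-\Pi_\ell\}$. At a leaf $Q=Q_\nu$, the stored data give Hermitian approximations $\tilde H_i(z)$, with error $C\eta$ on $\Omega$, of
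\[
H_i(z)=Q^H\big(F(z)^HF(z)+I-\Pi_i\big)Q.
\]
Put $\theta=\delta^2/16$. Let $X_\nu$ be the set of $z\in\Omega$ such that, for every $i$, the matrix $\tilde H_i(z)$ has at least $s_i$ eigenvalues that are at most $\theta$.

By Descartes' rule of signs, this condition is determined by the signs of the coefficients of the characteristic polynomials of $\tilde H_i(z)-\theta I$. These coefficients are polynomials in $2k$ real variables, of polylogarithmic degree and bit length, and they can be computed by interpolation. By (T2) we find a point in each component of $X_\nu$, to accuracy $\eta$, at polylogarithmic cost per leaf. These points form the list.

If $z\in X_\nu$, there is an $s_i$-dimensional space of vectors $x=Qy$ on which
\[
\|F(z)x\|^2+\|(I-\Pi_i)x\|^2\le4\theta\|x\|^2.
\]
On this space $\|\Pi_ix\|\ge\|x\|/2$ and $\|F(z)\Pi_ix\|\le\|F(z)x\|\le\delta\|\Pi_ix\|$. Hence $X_\nu\subset\Sigma_\delta$.

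Conversely, let $z$ be a $\delta$-regular solution, so that $\sigma_{s+1}(F(z))\ge\delta$. Suppose that (c) of Theorem~\ref{thm:tree} holds at $z$, and let $\nu=\nu(z)$. Project $\ker F^{(i)}(z)$, embedded in the $i$th block, onto $\ran Q$. This gives an $s_i$-dimensional space of vectors $y$ with $y^HH_i(z)y\le C\Lambda^2\eta^2\|y\|^2$. Thus $z\in X_\nu$, and the component of $z$ in $X_\nu$ contains a listed point.

For the last assertion, form the $Q_\nu$ explicitly. Let $x_i$ be the $i$th block of $Qy$, where $y$ is an approximate unit eigenvector for the smallest eigenvalue of $\tilde H_i(\tilde z)$. Since $y^HH_i(\tilde z)y\le2\theta$, both inequalities follow. These small eigenvectors can be computed in polynomial time by (T2).
\end{proof}

\section{Conditioning and accuracy}\label{sec:cond}
We now consider the $k$-parameter eigenvalue problem
\begin{equation}\label{eq:mep}
A^{(i)}(z)x_i=0,\qquad x_i\in\CC^{n_i}\setminus\{0\},\qquad i=1,\dots,k,
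\end{equation}
with square pencils of orders $n_i\le n$, and put $N=n_1\cdots n_k$. Problems are regarded as points of $\CC^q$, $q=(k+1)\sum_in_i^2$, with the Euclidean norm. We show that after a small random perturbation each component in Theorem~\ref{thm:locate} is a tiny set around a single eigenvalue.

\subsection{Conditioning away from the discriminant}
Operator determinants are needed only in the analysis. Let $\Delta_0$ be the determinant of the array $(A^{(i)}_a)_{i,a=1}^k$, with products taken as Kronecker products. Let $\Delta_a$ be obtained by replacing its $a$th column by $(-A^{(i)}_0)_i$. We use three facts from \cite{Atkinson}, where $x=x_1\otimes\dots\otimes x_k$.
\begin{itemize}
\item Equation \eqref{eq:mep} implies $\Delta_ax=z_a\Delta_0x$.
\item If $u\in\CC^k$ is nonzero and $\sum_{a\ge1}u_aA^{(i)}_ax_i=0$ for all $i$, then $\Delta_0x=0$.
\item If $\Delta_0$ is nonsingular, the matrices $\Delta_0^{-1}\Delta_a$ commute, and their joint eigenvalues are the eigenvalues of \eqref{eq:mep}.
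\end{itemize}
Define
\[
\Psi=\det\Delta_0\cdot\operatorname{disc}_\lambda\det(\Delta_1-\lambda\Delta_0).
\]
This is a polynomial on $\CC^q$ of degree at most $2kN^2$. It is not identically zero, as generic diagonal coefficients show. On a ball where $\Psi$ has no zero, the problem has exactly $N$ eigenvalues. They are simple and depend holomorphically on the coefficients.

\begin{lemma}[Conditioning]\label{lem:cond}
Suppose that all $\|A^{(i)}_a\|\le2$, and that $\Psi$ has no zero in the open ball of radius $\rho\le1$ about this problem. Then the following hold.
\begin{itemize}
\item[(a)] Every eigenvalue satisfies $\|z\|\le6\sqrt k/\rho$.
\item[(b)] Every eigenvalue satisfies $\sigma_2(A^{(i)}(z))\ge\rho$ for all $i$.
\item[(c)] If $\sigma_1(A^{(i)}(z'))\le\theta\le c\rho$ for all $i$, then $z'$ is within $C\theta/\rho^2$ of an eigenvalue.
\item[(d)] Distinct eigenvalues have distance at least $c\rho^3$.
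\end{itemize}
\end{lemma}
\begin{proof}
We prove (a) for every problem within distance $\rho/2$ of the given one. Let $z\ne0$ be an eigenvalue of such a problem, with unit eigenvectors $x_i$, and put $u=z/\|z\|$. The vectors $r_i=\sum_{a\ge1}u_aA^{(i)}_ax_i$ have norm at most $3/\|z\|$. Subtracting $\bar u_ar_ix_i^H$ from $A^{(i)}_a$ makes $\Delta_0$ singular. Hence $3\sqrt k/\|z\|\ge\rho/2$.

For (b), a change of $A^{(i)}_0$ of norm $\sigma_2(A^{(i)}(z))$ gives $A^{(i)}(z)$ nullity two. Then $\Delta_1-z_1\Delta_0$ has nullity at least two, so $\Psi=0$.

By the bound in (a) and Cauchy's estimate, the eigenvalues are Lipschitz with constant $C/\rho^2$ on the ball of radius $\rho/4$. The point $z'$ in (c) is an eigenvalue of a problem at distance at most $\sqrt k\,\theta$. This proves (c).

For (d), let $x_i$ and $v_i$ be unit right and left null vectors of $A^{(i)}(z)$. As in \cite{HP}, consider the $k\times k$ matrix $C_0=(v_i^HA^{(i)}_ax_i)_{i,a\ge1}$. Given $e\in\CC^k$, add $\zeta e_iv_ix_i^H$ to $A^{(i)}_0$, and differentiate $\det A^{(i)}=0$ along the moving eigenvalue at $\zeta=0$. By (b), the adjugate of $A^{(i)}(z)$ is a nonzero multiple of $x_iv_i^H$, so we obtain $C_0\dot z=-e$. The Lipschitz bound then gives $\|C_0^{-1}\|\le C/\rho^2$.

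Let $z'$ be another eigenvalue. By (b), its unit eigenvectors can be chosen with $\|x_i'-x_i\|\le C\|z'-z\|/\rho$. From $v_i^H(A^{(i)}(z')-A^{(i)}(z))x_i'=0$ we get
\[
c\rho^2\|z'-z\|\le\|C_0(z'-z)\|\le C\|z'-z\|^2/\rho,
\]
which proves (d).
\end{proof}

\subsection{Backward stable computation of all eigenvalues}
We use the following case of \cite[Theorem~1.1]{BL}. Let $X\subset\RR^l$ be an algebraic set of dimension less than $l$, defined by polynomials of degree at most $g$. A point drawn uniformly from a ball of radius $\sigma$ is within distance $t\le\sigma/((4g+1)l)$ of $X$ with probability at most $16e\,lgt/\sigma$.

\begin{theorem}[All eigenvalues]\label{thm:all}
Let the pencils in \eqref{eq:mep} be normalized, and let $0<\delta\le1/2$. With $\mathcal T(n)\poly(\log(n/\delta))$ operations, a randomized algorithm returns the following with probability at least $1-\delta$:
\begin{itemize}
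\item pencils $\hat A^{(i)}$ with $\|\hat A^{(i)}_a-A^{(i)}_a\|\le\delta$, such that the perturbed problem has exactly $N$ eigenvalues, all simple;
\item $N$ points, in one-to-one correspondence with these eigenvalues, each within $\delta$ of its eigenvalue.
\end{itemize}
With $n^{k+1+\varepsilon}\poly(\log(n/\delta))$ further operations, it also returns vectors within $\delta$ of all the corresponding unit eigenvectors $x_1,\dots,x_k$.
\end{theorem}
\begin{proof}
Put $\rho=c\delta^2/n^{2k+2}$. Draw a problem uniformly from the ball of radius $\delta/2$ about the given one, and round it with error at most $\rho$ to obtain $\hat A$. Such a rounded sample can be produced from a Gaussian vector with $n^2\poly(\log(n/\delta))$ operations. We apply the quoted estimate to $\{\Psi=0\}$, with $l=2q$, $g=2kN^2$ and $t=2\rho$. It shows that $\hat A$ satisfies the hypothesis of Lemma~\ref{lem:cond} with probability at least $1-\delta/2$. Assume that it does.

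Let $R$ be the least power of two exceeding $6\sqrt k/\rho$. The pencils $F^{(i)}(z)=\hat A^{(i)}(Rz)/(2R)$ are normalized. Apply Theorem~\ref{thm:locate} to them, with all $s_i=1$ and with $\delta_1=(\delta/n)^C$ in place of $\delta$. By parts (a) and (b) of the lemma, all $N$ rescaled eigenvalues are $\delta_1$-regular solutions. Except with probability $N\delta_1\le\delta/2$, the component of each of them contains a listed point.

By (c), the set $R\Sigma_{\delta_1}$ lies in the union of the balls of radius $CR\delta_1/\rho^2$ about the eigenvalues. If the exponent in $\delta_1$ is large enough, this radius is much smaller than both $\delta\rho$ and the separation $c\rho^3$ in (d). The computed points, multiplied by $R$, therefore form exactly $N$ well-separated clusters, one at each eigenvalue. We keep one point from each cluster. For this it suffices to sort the points into cubes of side $c'\rho^3$, with $c'$ small, and to compare adjacent cubes.

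Finally, after normalization, the vectors from Theorem~\ref{thm:locate} have residuals at most $CR\delta_1/\rho^2$ at the exact eigenvalues. By (b), they are within $\delta$ of unit eigenvectors.
\end{proof}

The choice $k=2$, with $\varepsilon\le\omega-2$, gives the result in the title.

\begin{corollary}[Two-parameter eigenvalue problem]\label{cor:main}
Let the six matrices in \eqref{eq:2ep} have norm at most one, let $m\le n$, and let $0<\delta\le1/2$. With
\[
n^\omega\poly(\log(n/\delta))
\]
bit operations, and with probability at least $1-\delta$, one can compute to within $\delta$ all $nm$ eigenvalues of a problem whose matrices are within $\delta$ of the given ones. For any fixed $\varepsilon>0$, all its eigenvectors can be included at a total cost of $n^{3+\varepsilon}\poly(\log(n/\delta))$.
\end{corollary}

The perturbation acts on the six original matrices, and a single perturbation serves all eigenvalues. As usual, forward accuracy for the unperturbed problem depends on its condition numbers \cite{HP}.

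\section{Examples}\label{sec:ex}
\subsection{Hyperplane example}
Theorem~\ref{thm:cut} gives about $(n/d)^k$ subspaces of dimension $d$. An almost diagonal pencil shows that this many are needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
For $n\ge k$ there is a normalized $n\times(n+1)$ pencil with the following property. If $\eta\le(2kn)^{-k}/(80n^2)$ and subspaces $V_1,\dots,V_J$ of dimension at most $d$ satisfy \eqref{eq:approx}, then
\[
J\ge\binom nk(d+1)^{-k}.
\]
\end{proposition}
\begin{proof}
Let $t_i=i/(2kn)$ and $\ell_i(z)=t_i^k+\sum_{a=1}^kz_at_i^{a-1}$. With $\mathbf 1$ the vector of ones, put
\[
W(z)=\tfrac12\big[\operatorname{diag}(\ell_1(z),\dots,\ell_n(z)),\,-\mathbf 1/\sqrt n\,\big].
\]
Let $\beta=(2kn)^{-k}$ and $\zeta=\beta/(40n^2)$. For each $k$-element set $I\subset\{1,\dots,n\}$ there is a $z\in\Omega$ with $\ell_j(z)=\zeta+\prod_{i\in I}(t_j-t_i)$ for all $j$. At this point $\ell_i=\zeta$ for $i\in I$, and $|\ell_j|\ge\beta/2$ for $j\notin I$. Hence $\sigma_2(W(z))\ge\zeta/2\ge\eta$.

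The null vector $(\zeta/\ell_1,\dots,\zeta/\ell_n,\zeta\sqrt n)^T$ is within $3\sqrt n\,\zeta/\beta$ of the indicator vector $e_I\in\CC^{n+1}$. By \eqref{eq:approx}, $e_I$ has distance less than $1/(4n)$ from some $V_j$.

We may assume $d\le n+1$. In a basis matrix of $V_j$, choose a square submatrix with determinant of largest modulus. By Cramer's rule, the maximum norm of a vector in $V_j$ is at most $d$ times its maximum norm on the chosen coordinates. Suppose that distinct $e_I$ and $e_{I'}$ are both at distance less than $1/(4n)$ from $V_j$ and agree on these coordinates. Then $1=\|e_I-e_{I'}\|_\infty<2(d+1)/(4n)\le1$, which is impossible. So $V_j$ serves at most $\sum_{i\le k}\binom di\le(d+1)^k$ sets $I$.
\end{proof}

\subsection{Branch points of the nonlinearization}
The singularities that restrict the methods of \cite{RJ} can themselves be located by Theorem~\ref{thm:locate}. Branch points of the $g_i$ occur where $\mu$ is a multiple eigenvalue of $B(\lambda,\cdot)$. Suppose this one-parameter pencil is regular. A multiple eigenvalue has either two independent eigenvectors or a Jordan chain of length two; compare \cite[Theorem~2.3]{RJ}. Equivalently,
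\[
F(\lambda,\mu)=\frac12\begin{bmatrix}B(\lambda,\mu)&0\\B_3&B(\lambda,\mu)\end{bmatrix}
\]
has nullity at least two.

For normalized $B$, we take $\ell=1$ and $s_1=2$. With $m^\omega\poly(\log(m/\delta))$ operations we obtain a list of points of $\{\sigma_2(F)\le\delta\}\cap\Omega$. Each double eigenvalue in $\Omega$ with $\sigma_3(F)\ge\delta$ shares its component of this set with a listed point, with probability at least $1-\delta$. Here the input is not perturbed.

\section{Conclusions and outlook}
Up to polylogarithmic factors, all eigenvalues of a two-parameter problem can be computed with small backward error in the time known for an ordinary eigenvalue problem of the same order. The branch points of the nonlinearization do not have to be removed. They obstruct the approximation of a single branch, but not the approximation of the subspace spanned by the eigenvectors in a cell.

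The algorithm is not practical as it stands. The powers of the logarithm are large, they grow as $\omega$ approaches $2$, and the cells are found by real algebraic geometry. We have not carried out simulations. It would be useful to know whether cells found by sampling come close to the trade-off of Theorem~\ref{thm:cut} in practice. The method also makes no use of sparsity. For the large sparse problems with $m\ll n$ considered in \cite{RJ}, it is natural to ask whether the matrices $K_w$ can be applied using sparse solves alone.

\end{document}
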